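# Linear Systems With an Overcomplete CPD Solution: Low-Degree and Flattening Barriers for Every Measurement Matrix, and Kronecker Designs for Separated High-Order Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block row Kronecker-structured measurements allow a generic canonical polyadic decomposition (CPD) to be computed from a number of measurements proportional to its number of parameters, provided that the rank $R$ does not exceed the dimensions. We ask whether some measurement matrix achieves this for larger ranks. At fixed order $N$, we show that none does for two standard classes of decoders. Whatever the matrix, low-degree polynomials need about $R^2$ measurements to estimate a tensor with Gaussian factors and weights and at least $R^2$ entries, and linear flattenings need about $R^2$ measurements to reveal its rank. An efficient arithmetic decoder with polynomially fewer measurements would yield efficient equations for tensor rank beyond the square root of the number of entries. At high order the quadratic cost disappears. For $C\log R\le N\le R$, we construct a random Kronecker-structured system and a polynomial-time algorithm that, with high probability, retrieve any fixed CPD with separated terms of moderately varying norm from noise-free data. If $N\ge\log^8R$, this system has $1+o(1)$ rows per parameter.

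**Keywords:** tensor, canonical polyadic decomposition, compressed sensing, Kronecker, overcomplete, computational lower bound

## 1. INTRODUCTION

Compressed sensing of a low-rank tensor amounts to solving

$$\mathbf A\mathbf x=\mathbf b\quad\text{with}\quad \mathbf x=\operatorname{vec}(\mathcal X),\qquad \mathcal X=\sum_{r=1}^R\lambda_r\,\mathbf u_r^{(1)}\otimes\cdots\otimes\mathbf u_r^{(N)}\in\mathbb R^{I_1\times\cdots\times I_N}.\tag{1}$$

This canonical polyadic decomposition (CPD) has $d_R=R\big(1+\sum_n(I_n-1)\big)$ parameters. A generic matrix $\mathbf A$ with $d_R+1$ rows determines a generic solution [1]; see [2] for subgaussian matrices. Computing the solution is another matter. For Gaussian $\mathbf A$, there is evidence that efficient algorithms need far more rows, even at constant rank [3].

That gap can be closed by designing $\mathbf A$ [4, 5]. Hendrikx and De Lathauwer [5] use a block row Kronecker-structured (BRKS) matrix with $O(d_R)$ rows to reduce Equation (1) to $N$ small CPDs. With constant oversampling, these are generically computable in polynomial time [6]. The generic guarantee in [5, Theorem 4] requires $R\le I_n$. For larger ranks, a remark in [5] offers uniqueness at the price of larger blocks.

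For such overcomplete CPDs, a generalized eigenvalue decomposition (GEVD) [7] can be combined with compression [8] or fiber sampling [9]. This route forms a matrix of rank $R$ and uses on the order of $d_R+R^2$ measurements. Designs that recover every rank-$R$ tensor use $R^{O(\log N)}\sum_nI_n$ measurements when the dimensions are equal [10]. The term $R^2$ dominates as soon as $R\gg\sum_nI_n$. In this paper, we ask whether a better nonadaptive design can remove it. Let $m$ be the number of rows of $\mathbf A$ and let $J=\prod_nI_n$. We prove the following.

- **Low-degree decoders (Theorem 1).** Let the factors and weights be Gaussian. For *every* $\mathbf A$ with $m\le R^2/(2D)^{3N+15}$, every polynomial estimator of degree $D\ge2$ has relative mean squared error at least $1-2\sqrt{m/J}$.
- **Algebraic decoders (Theorems 2 and 3).** Let $N=o(\log R)$. For *every* $\mathbf A$, a linear flattening of $\mathbf b$ that reveals rank $R$ requires $m\ge R^{2-o(1)}$. Moreover, any arithmetic decoder for generic tensors with $m\le R^2$ and $m<J$ yields a comparably cheap equation for rank $R^{1-o(1)}$ in a format with at most $m+1$ entries.
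- **High order (Theorem 4).** Let $C\log R\le N\le R$. A fixed CPD with separated terms of moderately varying norm can be computed in polynomial time, with high probability, from noise-free BRKS measurements. If $N/\log R\to\infty$, their number is $d_R+\sqrt N R^{1+o(1)}$.

The lower bounds concern restricted classes of decoders. They are evidence of hardness and do not exclude every polynomial-time algorithm. They do apply at ranks for which the fully observed tensor is easy to decompose, so the difficulty is caused by compression.

The low-degree framework for estimation is due to Schramm and Wein [11]. The closest result to Theorem 1 is Wein's lower bound for fully observed symmetric tensors with hypercube components [12]. Like Wein, we expand the estimator in the hidden variables. His argument follows individual tensor entries, whereas ours is coordinate-free, which lets it cover every $\mathbf A$. Barriers for flattenings of fully observed tensors appear in [13, 14]. They are stated in terms of the dimensions $I_n$, and we use the matrix splitting of Efremenko et al. [13] to obtain one in terms of $m$. The additional ingredient is a covering lemma, whose proof adapts the idea behind generic initial ideals and cone-closed bases [15]. The high-order algorithm is inspired by freezing in the random energy model [16] and by the isolate-and-subtract strategy of sparse Fourier algorithms [17].

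Section 2 contains the results for arbitrary measurement matrices and a matching BRKS system. Section 3 develops the high-order algorithm.

### 1.1. Notations and Definitions

Vectors, matrices and tensors are written as $\mathbf x$, $\mathbf X$ and $\mathcal X$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathrm r(\cdot)$ is the matrix rank, and $\otimes$ denotes both the outer and the Kronecker product. All dimensions satisfy $I_n\ge2$, and $\ell=\log R$ with $R\ge2$. "Gaussian" means having independent standard normal entries. A BRKS matrix is a vertical stack of Kronecker products $\bigotimes_n\mathbf A^{(b,n)}$, where $\mathbf A^{(b,n)}$ has $I_n$ columns. For a tuple $g=(\mathbf g_n)$ with one vector per mode, $\mathcal X(g)$ is the contraction of $\mathcal X$ with all these vectors.

A *corner fiber* is a fiber through the entry $(1,\dots,1)$. A rank-1 tensor with corner entry $c\ne0$ and corner fibers $\mathbf c^{(n)}$ equals $c^{1-N}\bigotimes_n\mathbf c^{(n)}$.

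We use four standard inequalities.

- **(T1)** A polynomial $p$ of degree $d$ in Gaussian variables satisfies $\|p\|_{L^q}\le(q-1)^{d/2}\|p\|_{L^2}$ for $q\ge2$ [18].
- **(T2)** The average of $k$ values in $[0,1]$, independent or sampled without replacement, falls below its expectation by $t$ or more with probability at most $e^{-2kt^2}$ [19].
- **(T3)** A sum of $k\ge\ell$ logarithms of norms of independent Gaussian vectors is within $O(\sqrt{k\ell})$ of its mean, except with probability $R^{-5}$. This is Bernstein's inequality for subexponential variables [20].
- **(T4)** For $k\ge\ell$, $\Pr(\chi_k^2>k+7\sqrt{k\ell})\le R^{-2}$ [21].

## 2. RETRIEVING A LOW-ORDER TENSOR FROM AN ARBITRARY LINEAR SYSTEM

In Sections 2.1–2.3, no structure is imposed on $\mathbf A\in\mathbb R^{m\times J}$.

### 2.1. Conditions for Low-Degree Decoders

If the factors and weights in Equation (1) are Gaussian, the pseudoinverse of a full row rank $\mathbf A$ has relative mean squared error $1-m/J$. Below the quadratic threshold, polynomials of low degree do hardly better.

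**Theorem 1.** *Let all $\lambda_r$ and $\mathbf u_r^{(n)}$ in Equation (1) be independent and Gaussian. Let $\mathbf A\in\mathbb R^{m\times J}$ be any matrix and let $\mathbf f:\mathbb R^m\to\mathbb R^J$ be any polynomial map of degree at most $D$, with $D\ge2$. If*

$$m\le R^2/(2D)^{3N+15},$$

*then*

$$\mathbb E\|\mathbf f(\mathbf A\mathbf x)-\mathbf x\|^2\ge\big(1-2\sqrt{m/J}\big)\,\mathbb E\|\mathbf x\|^2 .$$

**Proof:** After replacing $m$ by $\mathrm r(\mathbf A)$, we may assume that $\mathbf A$ has $m\ge1$ orthonormal rows. Let $\boldsymbol\Pi=\mathbf I-\mathbf A^{\mathrm T}\mathbf A$. Write $\mathbf x=\sum_r\lambda_r\mathbf t_r$ with $\mathbf t_r=\bigotimes_n\mathbf u_r^{(n)}$. Then $\mathbb E\,\mathbf t_r\mathbf t_r^{\mathrm T}=\mathbf I$ and $\mathbb E\|\mathbf x\|^2=RJ$. Put

$$\alpha=(2D)^{N+5}\sqrt m/R,\qquad\theta=\sqrt{D^3/R}.$$

The hypothesis gives $\alpha^2(2D)^{N+5}\le1$. In particular, $R\ge(2D)^5$ and $D\theta\le1/2$.

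Let $\mathbf q$ be a polynomial map of degree at most $D$ with $\mathbf q=\boldsymbol\Pi\mathbf q$ and $\mathbb E\|\mathbf q(\mathbf A\mathbf x)\|^2=1$. We bound its correlation with $\mathbf x$. Define

$$\mathbf s=\sum_{r\le D}\lambda_r\mathbf t_r,\qquad \bar{\mathbf q}(\mathbf y)=\mathbb E\,\mathbf q\big(\mathbf y+\mathbf A(\mathbf x-\mathbf s)\big)=\sum_{k=0}^D\frac1{k!}\mathcal Q_k[\mathbf y,\dots,\mathbf y],$$

where the tensor $\mathcal Q_k$ is the $k$th derivative of $\bar{\mathbf q}$ at zero.

*Step 1: the tensors $\mathcal Q_k$ are small.* Take the Efron–Stein decomposition [22]

$$\mathbf q(\mathbf A\mathbf x)=\sum_{S\subseteq\{1,\dots,R\}}\mathbf q_S,\qquad \mathbf q_S=\prod_{r\in S}(1-\mathbb E_r)\prod_{r\notin S}\mathbb E_r\;\mathbf q(\mathbf A\mathbf x),$$

where $\mathbb E_r$ averages over $(\lambda_r,\mathbf t_r)$. The components are orthogonal, and by symmetry their norms depend only on $|S|$. For $|S|\le D$ this gives

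$$\mathbb E\|\mathbf q_S\|^2\le\binom R{|S|}^{-1}\le(D/R)^{|S|}.$$

Each $\mathbf q_S$ depends only on the terms in $S$ and has degree at most $D$ in each weight. Conditioning on the first $D$ terms gives

$$\bar{\mathbf q}(\mathbf A\mathbf s)=\sum_{S\subseteq\{1,\dots,D\}}\mathbf q_S.\tag{2}$$

The orthonormal Hermite polynomials satisfy $|H_j(0)|\le1$ and $H_j'=\sqrt jH_{j-1}$. By Cauchy–Schwarz, a polynomial $p(\lambda)$ of degree at most $D$ with values in a Hilbert space therefore satisfies

$$\max\big(\|p(0)\|,\|p'(0)\|\big)\le D\,\big(\mathbb E\|p(\lambda)\|^2\big)^{1/2}.\tag{3}$$

Apply $\partial_{\lambda_1}\cdots\partial_{\lambda_k}$ to Equation (2) and set $\lambda_1=\dots=\lambda_D=0$. The left side becomes $\mathcal Q_k[\mathbf A\mathbf t_1,\dots,\mathbf A\mathbf t_k]$. Its $L^2$ norm is $\|\mathcal Q_k\|$, because the arguments are independent and have identity second moment. On the right, only sets $S\supseteq\{1,\dots,k\}$ survive. By Equation (3), applied once for each $r\in S$, such a set contributes at most $D^{|S|}(D/R)^{|S|/2}=\theta^{|S|}$ in $L^2$ norm. Hence

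$$\|\mathcal Q_k\|\le\theta^k(1+\theta)^{D-k}\le2\theta^k.\tag{4}$$

*Step 2: the correlation is small.* By symmetry between the terms,

$$\mathbb E\langle\mathbf q(\mathbf A\mathbf x),\mathbf x\rangle=\frac RD\,\mathbb E\langle\bar{\mathbf q}(\mathbf A\mathbf s),\boldsymbol\Pi\mathbf s\rangle=\frac RD\sum_{k=0}^D\frac{\langle\mathcal Q_k,\mathcal M_k\rangle}{k!},\qquad\mathcal M_k=\mathbb E\big[\boldsymbol\Pi\mathbf s\otimes(\mathbf A\mathbf s)^{\otimes k}\big].$$

Since $\mathbf s$ and $-\mathbf s$ have the same distribution, $\mathcal M_0$ and $\mathcal M_2$ vanish. So does $\mathcal M_1=D\,\boldsymbol\Pi\mathbf A^{\mathrm T}$.

Let $\mathbf s'$ be an independent copy of $\mathbf s$. The variable $\langle\boldsymbol\Pi\mathbf s,\boldsymbol\Pi\mathbf s'\rangle$ has $L^2$ norm at most $D\sqrt J$. The variable $\langle\mathbf A\mathbf s,\mathbf A\mathbf s'\rangle$ has $L^2$ norm $D\sqrt m$ and is a Gaussian polynomial of degree $2N+2$. Cauchy–Schwarz and (T1) give

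$$\|\mathcal M_k\|^2=\mathbb E\big[\langle\boldsymbol\Pi\mathbf s,\boldsymbol\Pi\mathbf s'\rangle\langle\mathbf A\mathbf s,\mathbf A\mathbf s'\rangle^k\big]\le D\sqrt J\,\big((2D)^{N+1}D\sqrt m\big)^k\le D\sqrt J\,(\alpha/\theta^2)^k.$$

Together with Equation (4), this yields

$$\mathbb E\langle\mathbf q(\mathbf A\mathbf x),\mathbf x\rangle\le RJ^{1/4}\sum_{k\ge3}\frac{2\alpha^{k/2}}{k!}\le RJ^{1/4}\alpha^{3/2}=:c.$$

Moreover, $c^2=R\sqrt{Jm}\,\alpha^2(2D)^{N+5}\le R\sqrt{Jm}$.

*Step 3: the error is large.* Let $a$ be the $L^2$ norm of $\boldsymbol\Pi\mathbf f(\mathbf A\mathbf x)$. Projecting the error with $\boldsymbol\Pi$ gives

$$\mathbb E\|\mathbf f(\mathbf A\mathbf x)-\mathbf x\|^2\ge R(J-m)-2ac+a^2\ge R(J-m)-c^2\ge RJ\big(1-2\sqrt{m/J}\big).\qquad\square$$

By conditioning, the theorem also covers random $\mathbf A$ and $\mathbf f$ that are independent of $\mathcal X$. Suppose that $R^2\le J$ and $m\le R^{2-\epsilon}$ for a fixed $\epsilon>0$. For fixed $N$, the relative error then tends to one for all degrees up to a positive power of $R$. For $N=o(\ell/\log\ell)$, it does so for all polylogarithmic degrees.

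### 2.2. Covering a Measurement Matrix With Kronecker Blocks

Exact linear algebra can outperform low-degree polynomials, so we treat it separately. The following lemma reduces an arbitrary measurement matrix to a few small tensor formats. Let

$$B(m)=\binom{N+\lfloor\log_2m\rfloor}{N}.$$

This number is $O(\log^Nm)$ for fixed $N$ and $m^{o(1)}$ for $N=o(\log m)$.

**Lemma 1.** *For every $\mathbf A\in\mathbb R^{m\times J}$, there are Kronecker products $\mathbf K^{(b)}=\bigotimes_n\mathbf K^{(b,n)}$, $b=1,\dots,B(m)$, with $\mathbf K^{(b,n)}\in\mathbb R^{I_n\times P_{bn}}$ and $\prod_nP_{bn}\le m$, such that the columns of the matrices $\mathbf A\mathbf K^{(b)}$ together span the range of $\mathbf A$.*

**Proof:** In each mode, draw an infinite sequence $\mathbf k_1^{(n)},\mathbf k_2^{(n)},\dots$ of independent Gaussian vectors. For $i\in\{1,2,\dots\}^N$, let $\mathbf y_i=\mathbf A\bigotimes_n\mathbf k^{(n)}_{i_n}$. Almost surely, these vectors span the range of $\mathbf A$ and every finite subfamily has its generic rank.

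The lexicographic order is a well-order on the indices. Let $\mathcal D$ consist of those $i$ for which $\mathbf y_i$ is not in the span of its predecessors. The corresponding vectors form a basis of the range, so $|\mathcal D|\le m$.

If $i\notin\mathcal D$, then $\mathbf y_i$ is a combination of finitely many predecessors. Adding one to the $n$th coordinate of all indices involved preserves their order. It also preserves generic ranks, since it only relabels the Gaussian vectors. Increasing a coordinate of $i$ therefore cannot lead into $\mathcal D$. It follows that, with each $i$, the set $\mathcal D$ contains the whole box below $i$. Thus $\prod_ni_n\le m$ for all $i\in\mathcal D$.

Consequently, $\mathcal D$ is covered by the boxes $\prod_n\{2^{k_n},\dots,2^{k_n+1}-1\}$ with integers $k_n\ge0$ and $\sum_nk_n\le\log_2m$. There are $B(m)$ such boxes, each with at most $m$ points. Take the vectors indexed by the $n$th side of box $b$ as the columns of $\mathbf K^{(b,n)}$. $\square$

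### 2.3. Conditions for Algebraic Decoders

A *linear flattening* is a linear map $\mathbf F$ from $\mathbb R^m$ to matrices of any size. Let $\kappa$ be the largest rank of $\mathbf F(\mathbf A\mathbf t)$ over vectorized rank-1 tensors $\mathbf t$, and assume $\kappa\ge1$. The flattening *reveals rank $R$* if $\mathrm r(\mathbf F(\mathbf A\mathbf x))=R\kappa$ for some tensor of rank $R$. The GEVD and the algorithms in [6, 14] rely on this additivity.

**Theorem 2.** *For every $\mathbf A\in\mathbb R^{m\times J}$, a linear flattening can reveal rank $R$ only if*

$$R\le2^NB(m)\sqrt m.$$

*In particular, $m\ge R^{2-o(1)}$ is necessary if $N=o(\log R)$.*

**Proof:** The matrix $\mathbf M(v)=\mathbf F(\mathbf A\bigotimes_n\mathbf v_n)$ is multilinear in $v=(\mathbf v_n)$ and has rank at most $\kappa$. We split it as in [13]. Choose a point $a$ at which a $\kappa\times\kappa$ submatrix is invertible. For $v$ near zero, the skeleton decomposition gives $\mathbf M(a+v)=\mathbf V(v)\mathbf W(v)$, with analytic factors of inner dimension $\kappa$. Comparing the Taylor terms that are linear in every $\mathbf v_n$ yields

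$$\mathbf M(v)=\sum_{S\subseteq\{1,\dots,N\}}\mathbf V_S(v_S)\,\mathbf W_S(v_{S^c}),$$

where $v_S=(\mathbf v_n)_{n\in S}$ and each product has inner dimension $\kappa$.

For any $\mathbf y$, the matrix $\mathbf F(\mathbf A\mathbf K^{(b)}\mathbf y)$ is a linear combination of values $\mathbf M(v)$ in which each $\mathbf v_n$ is a column of $\mathbf K^{(b,n)}$. In this combination, $v_S$ takes $\prod_{n\in S}P_{bn}$ values and $v_{S^c}$ takes $\prod_{n\notin S}P_{bn}$ values. One of these two numbers is at most $\sqrt m$, so each $S$ contributes rank at most $\kappa\sqrt m$. By Lemma 1, every $\mathbf A\mathbf x$ is a sum of $B(m)$ vectors $\mathbf A\mathbf K^{(b)}\mathbf y_b$. Hence $\mathrm r(\mathbf F(\mathbf A\mathbf x))\le2^NB(m)\kappa\sqrt m$. $\square$

The lemma also applies to nonlinear decoders of unrestricted degree. An *arithmetic decoder* is a straight-line program with real constants and the operations $+,-,\times,\div$. We ask only that it compute a single value $\mathbf c^{\mathrm T}\mathbf x$ from $\mathbf A\mathbf x$, with $\mathbf c$ outside the row space of $\mathbf A$. It must do so, without dividing by zero, for all factors and weights in some nonempty open set.

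**Theorem 3.** *Suppose that some $\mathbf A\in\mathbb R^{m\times J}$ has an arithmetic decoder with $W$ operations for Equation (1). Then there are a format $P_1\times\cdots\times P_N$ with at most $m+1$ entries and a nonzero polynomial on this format that*

1) *vanishes on all tensors of rank at most $R'=\lfloor R/B(m+1)\rfloor$;*
2) *can be evaluated with $O(W+m^2)$ operations, without division.*

**Proof:** By tracking numerators and denominators, write the output as $p(\mathbf A\mathbf x)/q(\mathbf A\mathbf x)$. The polynomials $p$ and $q$ cost $O(W)$ operations, and $q(\mathbf A\mathbf x)\neq0$ on the given open set. Define

$$\phi(\mathbf x)=(\mathbf c^{\mathrm T}\mathbf x)\,q(\mathbf A\mathbf x)-p(\mathbf A\mathbf x).$$

As a polynomial in the factors and weights, $\phi$ vanishes on an open set. It therefore vanishes on all tensors of rank at most $R$. It is not the zero polynomial in $\mathbf x$, since $\mathbf c^{\mathrm T}\mathbf x$ can be varied while $\mathbf A\mathbf x$ stays fixed.

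Apply Lemma 1 to $\mathbf A$ with the row $\mathbf c^{\mathrm T}$ appended. The polynomial $\phi(\sum_b\mathbf K^{(b)}\mathbf y_b)$ is then nonzero. It vanishes whenever all $\mathbf y_b$, viewed as tensors, have rank at most $R'$. Let $b\ge1$ be the smallest index such that it vanishes whenever $\mathbf y_1,\dots,\mathbf y_b$ have rank at most $R'$. By minimality, it is nonzero at some point at which $\mathbf y_1,\dots,\mathbf y_{b-1}$ have rank at most $R'$.

Fix all arguments except $\mathbf y_b$ at that point. The resulting polynomial in $\mathbf y_b$ is nonzero and has property 1). The $m+1$ values $\mathbf A\mathbf x$ and $\mathbf c^{\mathrm T}\mathbf x$ are affine in $\mathbf y_b$ and cost $O(m^2)$ operations, which gives property 2). $\square$

For $N=o(\log R)$, a decoder of size polynomial in $R$ with $m\le R^{2-\epsilon}$ would thus give polynomial-size equations for tensors with $E$ entries and rank $E^{1/2+\epsilon'}$, for some $\epsilon'>0$. To our knowledge, no such equations are known.

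### 2.4. Attaining the Quadratic Bound

The following standard construction, in the spirit of [7, 9], shows that a quadratic number of rows suffices.

**Proposition 1.** *Let $N\ge3$, $I_n=I$ for all $n$, and $R\le I^{\lfloor(N-1)/2\rfloor}$. A generic rank-$R$ CPD can be computed with a GEVD and linear solves from a BRKS system with at most $8R^2+2NIR$ rows.*

**Proof:** Split the first $N-1$ modes into two groups of at least $\lfloor(N-1)/2\rfloor$ modes. In each group, choose $P_n\le I$ with product in $[R,2R]$. This is possible because increasing one $P_n$ by one at most doubles the product. Set $P_N=2$ and observe the leading $P_1\times\cdots\times P_N$ subtensor.

After the modes are grouped, this is a third-order tensor. Generically, two of its factor matrices have full column rank and the third has no proportional columns. Under these conditions, a GEVD yields its terms [7].

For each mode $n$, choose a group that does not contain $n$. Observe the entries with indices at most $P_k$ in that group, any index in mode $n$, and index one elsewhere. These at most $2IR$ entries form a linear system for the mode-$n$ corner fibers of the terms. Its coefficient matrix is known and generically has full column rank. The corner fibers determine the terms. $\square$

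For example, take $N=5$ and $R=I^2$. The tensor has $I^5$ entries and about $5I^3$ parameters. Proposition 1 uses $O(I^4)$ rows. By Theorems 1 and 2, no matrix with $I^{4-\epsilon}$ rows works for low-degree polynomials or for flattenings. The GEVD is a flattening method; we do not claim that it is a low-degree polynomial.

## 3. COMPUTING A HIGH-ORDER CPD FROM A BRKS LINEAR SYSTEM

In this section, the CPD in Equation (1) is deterministic. Fix $\gamma\in(0,1]$. We call the CPD *$\gamma$-separated* if its terms $\mathcal X_r$ are nonzero and, for all $r\ne s$,

$$\frac1N\sum_{n=1}^N\sin^2\angle\big(\mathbf u_r^{(n)},\mathbf u_s^{(n)}\big)\ge\gamma,\qquad \log\frac{\|\mathcal X_r\|}{\|\mathcal X_s\|}\le\frac{\sqrt{N\ell}}{\gamma}.\tag{5}$$

We assume $C\ell\le N\le R$ for a sufficiently large $C=C(\gamma)$, which also forces $R$ to be large. All implied constants depend only on $\gamma$. "With high probability" means with probability $1-O(1/R)$.

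The method has three stages. We compress $\mathcal X$ to a $2\times\cdots\times2$ tensor, peel off the terms of that tensor using few measurements, and expand these terms by solving linear systems.

We will use one anticoncentration bound twice. If $\mathcal F\ne0$ is a fixed tensor of order $k$ and $z$ is a Gaussian tuple, then

$$\Pr\big(|\mathcal F(z)|<4^{-k}R^{-10}\|\mathcal F\|\big)\le R^{-5}.\tag{6}$$

Indeed, by the SVD, contracting one mode multiplies the squared norm by a convex combination of squared standard normal variables $\zeta_i^2$. By convexity, the $(-1/4)$th moment of this combination is at most $\mathbb E|\zeta_1|^{-1/2}<2$. Thus $\mathbb E|\mathcal F(z)|^{-1/2}\le2^k\|\mathcal F\|^{-1/2}$, and Markov's inequality gives Equation (6).

### 3.1. Compressing the Tensor

Let $\tilde{\mathcal X}$ be $\mathcal X$ multiplied in each mode by an independent Gaussian matrix $\mathbf G_n\in\mathbb R^{I_n\times I_n}$. Choose a uniformly random set $\mathcal L$ of $L=\min(N,\lceil\ell^3\rceil)$ modes. Within $\mathcal L$, choose disjoint uniformly random sets $S_1,S_2$ of size $\lceil400\ell/\gamma^2\rceil$, and let $S=S_1\cup S_2$.

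Let $\mathcal Y$ be the subtensor of $\tilde{\mathcal X}$ with indices in $\{1,2\}$ for the modes in $\mathcal L$ and index one elsewhere. It is never formed explicitly. It has the decomposition

$$\mathcal Y=\sum_r\mathcal T_r,\qquad\mathcal T_r=\mu_r\bigotimes_{n\in\mathcal L}\mathbf v_r^{(n)},$$

where $\mathbf v_r^{(n)}\in\mathbb R^2$ is the unit vector along the first two entries of $\mathbf G_n\mathbf u_r^{(n)}$.

**Lemma 2.** *Let $\gamma'=\gamma/16$. With high probability,*

1) *$\sum_{n\in\mathcal L}\sin^2\angle(\mathbf v_r^{(n)},\mathbf v_s^{(n)})\ge\gamma'L$ for all $r\ne s$;*
2) *for $i=1,2$, the vectors $\bigotimes_{n\in S_i}\mathbf v_r^{(n)}$ have pairwise inner products of modulus at most $R^{-12}$, and the matrix $\mathbf U_i$ with these columns has smallest singular value at least $1/\sqrt2$;*
3) *the ratio $\Lambda=\max_{r,s}\|\mathcal T_r\|/\|\mathcal T_s\|$ satisfies $\log\Lambda=O(\sqrt{N\ell})$.*

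**Proof:** Two unit vectors at angle $\vartheta$ are compressed to $\mathbf a$ and $\mathbf a\cos\vartheta+\mathbf b\sin\vartheta$, with independent Gaussian $\mathbf a,\mathbf b\in\mathbb R^2$. Let $b_\perp$ be the component of $\mathbf b$ orthogonal to $\mathbf a$. The new squared sine is at least $\sin^2\vartheta\cdot b_\perp^2/(\|\mathbf a\|^2+\|\mathbf b\|^2)$, which has mean $\frac14\sin^2\vartheta$.

By (T2), the average over all $N$ modes is at least $\gamma/8$. By (T2) for sampling without replacement, the averages over $\mathcal L$, $S_1$ and $S_2$ are then at least $\gamma/16$. These statements fail with probability $O(R^{-3})$ per pair. This proves 1). It also proves 2), by $|\cos\vartheta|\le e^{-\sin^2\vartheta/2}$ and Gershgorin's theorem.

Finally, $\log(\|\mathcal T_r\|/\|\mathcal X_r\|)$ is a sum of $N$ variables as in (T3), and its mean does not depend on $r$. With Equation (5), this gives 3). $\square$

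From now on, we fix a compression with these properties.

### 3.2. Isolating a Rank-1 Term

For a Gaussian tuple $g=(\mathbf g_n)_{n\in\mathcal L}$, let

$$w_r(g)=\prod_{n\in\mathcal L}|\langle\mathbf g_n,\mathbf v_r^{(n)}\rangle|=|\mathcal T_r(g)|/\|\mathcal T_r\|.$$

These products are so heavy-tailed that one of them often dominates the rest. Given a nonnegative vector $\mathbf p\in\mathbb R^R$ and a margin $\Delta>0$, we say that $g$ *isolates $r$ for $\mathbf p$* if $p_rw_r(g)>0$ and $p_rw_r(g)\ge e^\Delta p_sw_s(g)$ for all $s\ne r$.

**Lemma 3.** *Let $96\ell/\gamma'\le\Delta\le\gamma'L/8$. For every nonzero $\mathbf p\ge0$, the probability that $g$ isolates some index is at least*

$$\rho=\frac12\exp\left(-\frac{64\Delta^2}{\gamma'^2L}-\frac{88\Delta}{\gamma'}\sqrt{\frac\ell L}\right).$$

**Proof:** We stretch $g$ toward the term that is already largest. Put $\tau=4\Delta/(\gamma'L)\le1/2$ and $t=\tau/(1-\tau)\le2\tau$. Define

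$$(\Phi_rg)_n=\mathbf g_n+t\langle\mathbf g_n,\mathbf v_r^{(n)}\rangle\mathbf v_r^{(n)}.$$

Then $w_r(\Phi_rg)=(1+t)^Lw_r(g)$. Fix $s\ne r$ and let $\vartheta_n=\angle(\mathbf v_r^{(n)},\mathbf v_s^{(n)})$. The ratio $\langle\mathbf g_n,\mathbf v_r^{(n)}\rangle/\langle\mathbf g_n,\mathbf v_s^{(n)}\rangle$ is distributed as $\cos\vartheta_n+\xi_n\sin\vartheta_n$, with independent standard Cauchy variables $\xi_n$. Hence

$$Y_{rs}:=\frac{w_s(\Phi_rg)}{(1+t)^Lw_s(g)}\overset{d}{=}\prod_n|a_n+b_n\xi_n|,\qquad a_n=1-\tau\sin^2\vartheta_n,\quad b_n=\tau|\sin\vartheta_n\cos\vartheta_n|.$$

Let $0<q\le1/2$. The Poisson integral of $|x|^q$ on the upper half-plane is $\operatorname{Re}\,(-iz)^q/\cos(q\pi/2)$. With $z_n=a_n+ib_n$ and $\psi_n=\arg z_n$, this gives

$$\mathbb E|a_n+b_n\xi_n|^q=|z_n|^q\big(\cos q\psi_n+\tan(q\pi/2)\sin q\psi_n\big).$$

Here $|z_n|^2=1-(2\tau-\tau^2)\sin^2\vartheta_n\le1-\tau\sin^2\vartheta_n$. Also $0\le\psi_n\le b_n/a_n\le\tau$ and $\tan(q\pi/2)\le2q$. By Lemma 2,

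$$\mathbb E\,Y_{rs}^q\le\exp(-q\tau\gamma'L/2+2q^2\tau L).$$

Taking $q=\gamma'/16$, Markov's inequality gives $\Pr(Y_{rs}>e^{-\Delta})\le e^{-\gamma'\Delta/32}\le R^{-3}$.

Let $Z_r=\sum_n\langle\mathbf g_n,\mathbf v_r^{(n)}\rangle^2$. Let $\Omega$ be the event that all $w_r>0$, all $Y_{rs}\le e^{-\Delta}$ and all $Z_r\le L+7\sqrt{L\ell}$. By (T4), $\Pr(\Omega)\ge1-2/R\ge1/2$.

Partition $\Omega$ into sets $\Omega_r$ according to the first maximizer $r$ of $p_rw_r(g)$. Every point of $\Phi_r(\Omega_r)$ isolates $r$, so these images are disjoint. A change of variables gives

$$\Pr\big(\Phi_r(\Omega_r)\big)=\mathbb E\Big[\mathbf 1_{\Omega_r}(1+t)^Le^{-(t+t^2/2)Z_r}\Big]\ge e^{-t^2L-11t\sqrt{L\ell}}\,\Pr(\Omega_r),$$

where we used $\log(1+t)\ge t-t^2/2$ and $t\le1$. Sum over $r$ and insert $t\le8\Delta/(\gamma'L)$. $\square$

### 3.3. Algorithm

A *probe* consists of a Gaussian tuple $g$ and a tuple $h$, which is obtained from $g$ by redrawing the vectors in $S$. For a tensor $\mathcal E$, let $\mathbf f_n(\mathcal E)\in\mathbb R^2$ be its contraction with $g$ in all modes except $n$. The probe records the $L$ vectors $\mathbf f_n(\mathcal Y)$ and the check value $\mathcal Y(h)$. These are Kronecker-structured measurements of $\mathcal X$, with $2L+1$ rows in total. They also determine $\mathcal Y(g)=\mathbf g_n^{\mathrm T}\mathbf f_n(\mathcal Y)$. Define

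$$|\mathcal E|_*=|\mathcal E(g)|+|\mathcal E(h)|+\sum_n\|\mathbf f_n(\mathcal E)\|,\qquad\mathcal V(\mathcal E)=\mathcal E(g)^{1-L}\bigotimes_n\mathbf f_n(\mathcal E).$$

A rank-1 tensor $\mathcal E$ with $\mathcal E(g)\ne0$ satisfies $\mathcal V(\mathcal E)=\mathcal E$.

**Lemma 4.** *There are a number $K=R^{O(1)}$ with $K\ge10R$ and an integer $\Gamma=O(\sqrt{L\ell})$ such that the following holds with high probability for up to $R^2$ independent probes. For every probe, all $r,s$ and all $0\le\eta\le1/K$:*

1) *$w_r\le e^\Gamma w_s$ and $|\mathcal T_r|_*\le K|\mathcal T_r(g)|$.*
2) *If $\mathcal V$ has rank one and $\|\mathcal V-\mathcal T_r\|\le\eta\|\mathcal T_r\|$, then $|\mathcal V-\mathcal T_r|_*\le K\eta|\mathcal T_r(g)|$.*
3) *If $|\mathcal E-\mathcal T_r|_*\le\eta|\mathcal T_r(g)|$, then $\|\mathcal V(\mathcal E)-\mathcal T_r\|\le K\eta\|\mathcal T_r\|$.*

*In addition, let up to $R$ pairs $(U,\mathcal V)$ be selected for each probe, as a function of its tuple $g$ and the earlier probes. Here $U\subseteq\{1,\dots,R\}$ and $\mathcal V$ has rank at most one. With high probability, for each such pair:*

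4) *At most one $s\in U$ has $|\mathcal T_s(g)|>K\big|\big(\sum_{r\in U}\mathcal T_r-\mathcal V\big)(h)\big|$.*

**Proof:** By elementary Gaussian bounds, (T3) and a union bound, with high probability every probe satisfies $w_r\le e^\Gamma w_s$ and, for $z\in\{g,h\}$,

$$\|\mathbf z_n\|\le R,\qquad|\langle\mathbf z_n,\mathbf v_r^{(n)}\rangle|\ge R^{-5},\qquad R^{-O(1)}\le\prod_{n\in S}|\langle\mathbf z_n,\mathbf v_r^{(n)}\rangle|\le R^{O(1)}.$$

The last bound uses $|S|=O(\ell)$. In each item below, it suffices to take $K$ to be a large enough power of $R$.

Item 1): We have $\|\mathbf f_n(\mathcal T_r)\|=|\mathcal T_r(g)|/|\langle\mathbf g_n,\mathbf v_r^{(n)}\rangle|\le R^5|\mathcal T_r(g)|$. Since $h$ and $g$ differ only on $S$, also $|\mathcal T_r(h)|\le R^{O(1)}|\mathcal T_r(g)|$.

Item 2): As $\langle\mathcal V,\mathcal T_r\rangle\neq0$, we can write $\mathcal V=\mu\bigotimes_n(\mathbf v_r^{(n)}+\mathbf d_n)$ with $\mathbf d_n\perp\mathbf v_r^{(n)}$. Orthogonality gives $(\mu-\mu_r)^2+\mu^2\sum_n\|\mathbf d_n\|^2\le\eta^2\mu_r^2$. Thus $|\mu/\mu_r-1|\le\eta$ and $\|\mathbf d_n\|\le2\eta$. Each inner product with $\mathbf g_n$ or $\mathbf h_n$ has relative error at most $2R^6\eta$. Each quantity entering $|\cdot|_*$ therefore has relative error $O(LR^6\eta)$, and the bounds in item 1) finish the argument.

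Item 3): The scalar $\mathcal E(g)$ has relative error at most $\eta$. Since $\|\mathbf f_n(\mathcal T_r)\|\ge|\mathcal T_r(g)|/R$, each $\mathbf f_n(\mathcal E)$ has relative error at most $R\eta$. Hence $\mathcal V(\mathcal E)$ has relative error $O(LR\eta)$.

Item 4): Assume $|U|\ge2$. Let $\mathcal F$ be $\sum_{r\in U}\mathcal T_r-\mathcal V$ contracted with $g$ outside $S$. Its unfolding along $(S_1,S_2)$ is $\mathbf U_1\operatorname{diag}(\mathbf c)\mathbf U_2^{\mathrm T}$ minus a matrix of rank at most one. Here $c_s=\mu_s\prod_{n\in\mathcal L\setminus S}\langle\mathbf g_n,\mathbf v_s^{(n)}\rangle$ for $s\in U$, and $c_s=0$ otherwise.

By Lemma 2 and the Eckart–Young theorem, $\|\mathcal F\|$ is at least half the second largest $|c_s|$. So all but one $s\in U$ satisfy $|\mathcal T_s(g)|\le R^{O(1)}\|\mathcal F\|$. The redrawn vectors $h_S$ are independent of $\mathcal F$. Equation (6) then gives $\|\mathcal F\|\le R^{O(1)}|\mathcal F(h_S)|$, except with probability $R^{-5}$. There are at most $R^3$ pairs. $\square$

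Now set

$$\Delta=\max(14\log K+2,\ 96\ell/\gamma')=O(\ell),\qquad M=\big\lceil C_1R\sqrt{N\ell}/\rho\big\rceil,\tag{7}$$

with a large constant $C_1$. For $C$ large enough, Lemma 3 applies and

$$\rho^{-1}\le2R^{O(\sqrt{\ell/L})}\le2R^{1/4},\tag{8}$$

so that $M\le R^2$. We draw $M$ independent probes once, before any measurement is seen.

**Algorithm 1** keeps a list of rank-1 estimates $\hat{\mathcal T}_s$, each with an error bound $\beta_s$. It subtracts all estimates but one, fits a rank-1 tensor to the remainder, and uses the check value to bound the error of the fit.

> **Algorithm 1:** Peeling the compressed tensor.
>
> **Input:** the $M$ probes of $\mathcal Y$, and the numbers $R$ and $K$.
> **Output:** a list of pairs $(\hat{\mathcal T}_s,\beta_s)$.
>
> Start with an empty list and sweep repeatedly through the probes. At each probe:
>
> 1. For every list entry $j$, and also for $j=0$ if the list has fewer than $R$ entries, let $\mathcal E_j=\mathcal Y-\sum_{s\ne j}\hat{\mathcal T}_s$. If $\mathcal E_j(g)\ne0$, compute
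> $$\mathcal V_j=\mathcal V(\mathcal E_j),\qquad\sigma_j=|(\mathcal E_j-\mathcal V_j)(h)|+\sum_{s\ne j}\beta_s\frac{|\hat{\mathcal T}_s(g)|}{\|\hat{\mathcal T}_s\|},\qquad\delta_j=\frac{K^6\sigma_j}{|\mathcal E_j(g)|}.$$
> 2. Accept every pair $(\mathcal V_j,\delta_j\|\mathcal V_j\|)$ with $\delta_j\le K^{-3}$. If a listed estimate lies within $\|\mathcal V_j\|/2$ of $\mathcal V_j$, keep whichever of the two pairs has the smaller bound. Otherwise append the new pair.

By linearity, step 1 needs only the recorded measurements and the factors of the estimates. A sweep therefore takes polynomial time.

### 3.4. Expanding the Factor Matrices

For $i=1,2$, draw $R$ further Gaussian tuples $z_1,\dots,z_R$ of vectors in $\mathbb R^2$, indexed by $S_i$. For each mode $n$, choose $i$ with $n\notin S_i$. Contract the first two coordinates of the modes $S_i$ of $\tilde{\mathcal X}$ with $z_j$, and fix index one in all other modes except $n$. The resulting mode-$n$ fiber is

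$$\sum_{r=1}^R\frac{(\mathbf C_i)_{jr}}{\prod_{k\in S_i}(\mathbf v_r^{(k)})_1}\,\mathbf c_r^{(n)},\qquad(\mathbf C_i)_{jr}=\prod_{k\in S_i}\langle\mathbf z_{jk},\mathbf v_r^{(k)}\rangle,\tag{9}$$

where $\mathbf c_r^{(n)}$ is the mode-$n$ corner fiber of the $r$th term of $\tilde{\mathcal X}$.

The first entry of $\mathbf c_r^{(n)}$ is the corner entry of $\mathcal T_r$. We therefore record only the other $I_n-1$ entries of each fiber, which takes $R\sum_n(I_n-1)\le d_R$ rows in total. Once the $\mathcal T_r$ are known, Equation (9) is a square linear system for the corner fibers. These determine the terms of $\tilde{\mathcal X}$, and multiplication by the matrices $\mathbf G_n^{-1}$ gives the terms of $\mathcal X$.

### 3.5. Conditions for CPD Retrieval

We count exact real arithmetic operations, comparisons and square roots.

**Theorem 4.** *For each $\gamma\in(0,1]$ there is a constant $C$ such that the following holds. Let $\mathcal X=\sum_{r=1}^R\mathcal X_r$ be a fixed decomposition as in Equation (1), with $R$ and $\gamma$ known, such that*

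1) *the decomposition is $\gamma$-separated in the sense of Equation (5);*
2) *$C\log R\le N\le R$.*

*The random BRKS matrix constructed above does not depend on $\mathcal X$ and has at most*

$$d_R+C\sqrt N\,(\log R)^{7/2}\,R^{\,1+C\sqrt{(\log R)/N}}\tag{10}$$

*rows. With probability at least $1-C/R$, the following holds for every $\varepsilon\in(0,1)$. From the noise-free measurements, all terms $\mathcal X_r$ are retrieved up to permutation with relative error at most $\varepsilon$, in a number of operations polynomial in $R$, $\sum_nI_n$ and $\log(1/\varepsilon)$.*

**Proof:** The matrix has at most $d_R+(2L+1)M$ rows. Since $L=\min(N,\lceil\ell^3\rceil)$, we have $R^{\sqrt{\ell/L}}\le eR^{\sqrt{\ell/N}}$. Equations (7) and (8) then give Equation (10).

We work on the event of Lemma 4. Call the list *valid* if its entries can be labeled by distinct indices $r$ such that

$$\|\hat{\mathcal T}_r-\mathcal T_r\|\le\beta_r\le K^{-3}\|\hat{\mathcal T}_r\|.$$

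For a valid list, item 2) of Lemma 4 gives

$$|\hat{\mathcal T}_r-\mathcal T_r|_*\le K\beta_rw_r,\qquad\frac{w_r}2\le\frac{|\hat{\mathcal T}_r(g)|}{\|\hat{\mathcal T}_r\|}\le2w_r.\tag{11}$$

Define the *potential* $p_r$ to be $\beta_r$ if $r$ is listed and $\|\mathcal T_r\|$ otherwise.

*Step 1: accepted pairs are correct.* Suppose that the list is valid, and that either the first sweep is in progress or all terms are listed. Consider an accepted $j$ and drop the subscript. Let $U$ contain the unlisted indices, together with $j$ if $j\ne0$.

By Equation (11), $|\mathcal E-\sum_{s\in U}\mathcal T_s|_*\le2K\sigma$. Hence $|(\sum_{s\in U}\mathcal T_s-\mathcal V)(h)|\le3K\sigma$. Item 4) of Lemma 4 applies. In the first sweep, $(U,\mathcal V)$ depends only on $g$ and earlier probes. If all terms are listed, $U$ is a singleton and the item is trivial.

Thus there is an $r\in U$ such that $|\mathcal T_s(g)|\le3K^2\sigma$ for all other $s\in U$. By item 1),

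$$|\mathcal E-\mathcal T_r|_*\le2K\sigma+3RK^3\sigma\le K^4\sigma=K^{-2}\delta|\mathcal E(g)|.$$

In particular, $|\mathcal E(g)|\le2|\mathcal T_r(g)|$. Item 3) now gives

$$\|\mathcal V-\mathcal T_r\|\le2K^{-1}\delta\|\mathcal T_r\|\le\delta\|\mathcal V\|.$$

By Lemma 2, distinct terms have normalized inner product of modulus at most $R^{-12}$. The distance test in the algorithm therefore matches $\mathcal V$ to a listed estimate exactly when both approximate the same term. The list stays valid, and no potential increases.

*Step 2: isolation gives progress.* Suppose that, at some probe, $p_r>0$ and

$$p_rw_r\ge K^{14}p_sw_s\quad\text{for all }s\ne r.\tag{12}$$

Take $j=r$ if $r$ is listed and $j=0$ otherwise. Put $\eta=K^{-14}p_r/\|\mathcal T_r\|\le K^{-14}$.

By item 1) and Equation (11), each $s\ne r$ contributes at most $Kp_sw_s\le K\eta|\mathcal T_r(g)|$ to $|\mathcal E-\mathcal T_r|_*$. Summing, and then applying items 3) and 2), we obtain

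$$|\mathcal E-\mathcal T_r|_*\le K^2\eta|\mathcal T_r(g)|,\qquad\|\mathcal V-\mathcal T_r\|\le K^3\eta\|\mathcal T_r\|,\qquad|\mathcal V-\mathcal T_r|_*\le K^4\eta|\mathcal T_r(g)|.$$

It follows that $\sigma\le(K^2+K^4+2R)\eta|\mathcal T_r(g)|$, and so $\delta\le4K^{10}\eta\le K^{-3}$. The pair is accepted, it approximates $\mathcal T_r$, and its bound is $\delta\|\mathcal V\|\le8K^{-4}p_r$. Thus $p_r$ drops by a factor of at least $e$.

*Step 3: the first sweep finds every term.* In the first sweep, each probe is independent of the current potentials. By Lemma 3, it isolates an index for them with conditional probability at least $\rho$. (For this count, use the all-ones vector if the list is invalid or $\mathbf p=0$.) By a Chernoff bound, with high probability at least $\rho M/2$ probes isolate an index.

While some term is unlisted, $\max_sp_s\ge\min_s\|\mathcal T_s\|$. By item 1), an isolated index then has $p_r\ge e^{-\Gamma}\min_s\|\mathcal T_s\|$. By Step 2, this can happen at most $1+\Gamma+\log\Lambda=O(\sqrt{N\ell})$ times for each $r$. For $C_1$ large enough, the total is less than $\rho M/2$. All terms are therefore listed after the first sweep, and Step 1 keeps the list valid from then on.

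*Step 4: later sweeps converge.* Consider the grid $\{1,e^{-1},\dots,e^{-\Gamma-1}\}^R$. By Lemma 3, every grid vector has an isolating probe, except with probability $(\Gamma+2)^Re^{-\rho M}\le1/R$.

Suppose that $\mathbf p\ne0$ at the start of a sweep. Rescale it to have maximum one, and round each entry up to the grid to obtain $\tilde{\mathbf p}$. Some probe isolates an index $r$ for $\tilde{\mathbf p}$. By item 1), $\tilde p_r\ge e^{-\Gamma}$, so $p_r\ge\tilde p_r/e\ge e^{-\Gamma-1}$.

When the sweep reaches this probe, either $p_r$ has already dropped by a factor $e$, or Equation (12) holds because $e^{\Delta-2}\ge K^{14}$. In both cases, the sweep divides by at least $e$ some potential that was within a factor $e^{\Gamma+1}$ of the largest. For any $\varepsilon'\in(0,1)$, all bounds $\beta_r$ are therefore at most $\varepsilon'\min_s\|\mathcal T_s\|$ after $O\big(R(\Gamma+\log\Lambda+\log(1/\varepsilon'))\big)$ sweeps.

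*Step 5: the expansion is accurate.* Let $\boldsymbol\nu$ be a unit vector orthogonal to all rows of $\mathbf C_i$ except the $j$th, chosen independently of $z_j$. The distance from row $j$ to the span of the other rows is at least $|\mathcal F(z_j)|$, where $\operatorname{vec}(\mathcal F)=\mathbf U_i\boldsymbol\nu$. By Lemma 2 and Equation (6), with high probability all these distances are at least $R^{-O(1)}$.

The columns of $\mathbf C_i^{-1}$ have the reciprocal distances as their norms, so $\|\mathbf C_i^{-1}\|\le R^{O(1)}$. Let $\Sigma=\sum_nI_n$. The same argument and elementary Gaussian bounds show that, with high probability, $\|\mathbf C_i\|$, $\|\mathbf G_n^{\pm1}\|$ and $\|\mathbf u_r^{(n)}\|/|(\mathbf G_n\mathbf u_r^{(n)})_1|$ are at most $(R\Sigma)^{O(1)}$.

The expansion forms products and quotients of $O(N)$ factors and solves linear systems with $\mathbf C_i$ and $\mathbf G_n$. By the preceding bounds, there is a number $H=\Lambda(R\Sigma)^{O(N)}$ such that input accuracy $\varepsilon'\le1/H$ gives relative error at most $H\varepsilon'$ in every term. Take $\varepsilon'=\varepsilon/H$ in Step 4. Since $\log H=O(N\log(R\Sigma))$, the number of operations is polynomial. $\square$

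By a dimension count, no system with fewer than $d_R$ rows determines $R$ generic terms. Since $d_R\ge R\Sigma/2\ge RN$, the count in Equation (10) is $(1+o(1))d_R$ in each of the following cases:

- $N\ge\log^8R$;
- $N/\log R\to\infty$ and $\Sigma\ge R^\epsilon$ for a fixed $\epsilon>0$.

**Remark:** For $N\ge C\log R$, the Gaussian model of Theorem 1 is $\gamma$-separated with high probability, for an absolute constant $\gamma$. This follows from (T2), since $\mathbb E\sin^2\angle(\mathbf u_r^{(n)},\mathbf u_s^{(n)})=1-1/I_n\ge1/2$, and from (T3). Theorems 1 and 4 thus apply to the same model at different orders.

## 4. CONCLUSION AND FURTHER WORK

At fixed order, the extra $R^2$ measurements used to compute an overcomplete CPD are not a defect of Kronecker-structured designs. Up to logarithmic factors, every measurement matrix needs them for linear flattenings. The same holds for polynomials of polylogarithmic degree in the Gaussian model with $R^2\le J$. When $C\log R\le N\le R$, a random BRKS system avoids the quadratic cost for any fixed separated CPD. If also $N\ge\log^8R$, it asymptotically meets the parameter count.

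Several questions remain open. We have not determined the best exponent of $R$ when $N$ is a fixed multiple of $\log R$. The analysis of Algorithm 1 assumes exact data, and its behavior under noise remains to be studied. Finally, Theorem 3 reduces the hardness of arithmetic decoding, for all measurement matrices at once, to the complexity of equations for fully observed tensors. A superpolynomial lower bound for such equations would rule out all polynomial-size arithmetic decoders with $R^{2-\epsilon}$ rows at low order.

## REFERENCES

1. Breiding P, Gesmundo F, Michałek M, Vannieuwenhoven N. Algebraic compressed sensing. *Appl Comput Harmon Anal.* (2023) 65:374–406.
2. Ibrahim S, Fu X, Li X. On recoverability of randomly compressed tensors with low CP rank. arXiv:2001.02370 (2020).
3. Luo Y, Zhang AR. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap, and their interplay. arXiv:2206.08756 (2022).
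4. Shah P, Rao N, Tang G. Optimal low-rank tensor recovery from separable measurements: four contractions suffice. arXiv:1505.04085 (2015).
5. Hendrikx S, De Lathauwer L. Block row Kronecker-structured linear systems with a low-rank tensor solution. *Front Appl Math Stat.* (2022) 8:832883.
6. Johnston N, Lovitz B, Vijayaraghavan A. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. In: *Proc. FOCS* (2023).
7. Leurgans SE, Ross RT, Abel RB. A decomposition for three-way arrays. *SIAM J Matrix Anal Appl.* (1993) 14:1064–83.
8. Sidiropoulos ND, Papalexakis EE, Faloutsos C. Parallel randomly compressed cubes: a scalable distributed architecture for big tensor decomposition. *IEEE Signal Process Mag.* (2014) 31:57–70.
9. Sørensen M, De Lathauwer L. Fiber sampling approach to canonical polyadic decomposition and application to tensor completion. *SIAM J Matrix Anal Appl.* (2019) 40:888–917.
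10. Forbes MA, Shpilka A. On identity testing of tensors, low-rank recovery and compressed sensing. arXiv:1111.0663 (2011).
11. Schramm T, Wein AS. Computational barriers to estimation from low-degree polynomials. *Ann Stat.* (2022) 50:1833–58.
12. Wein AS. Average-case complexity of tensor decomposition for low-degree polynomials. arXiv:2211.05274 (2022).
13. Efremenko K, Garg A, Oliveira R, Wigderson A. Barriers for rank methods in arithmetic complexity. arXiv:1710.09502 (2017).
14. Kothari PK, Moitra A, Wein AS. Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv:2411.14344 (2024).
15. Forbes MA, Ghosh S, Saxena N. Towards blackbox identity testing of log-variate circuits. In: *Proc. ICALP* (2018).
16. Derrida B. Random-energy model: an exactly solvable model of disordered systems. *Phys Rev B.* (1981) 24:2613–26.
17. Hassanieh H, Indyk P, Katabi D, Price E. Nearly optimal sparse Fourier transform. In: *Proc. STOC* (2012).
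18. Janson S. *Gaussian Hilbert Spaces.* Cambridge University Press (1997).
19. Hoeffding W. Probability inequalities for sums of bounded random variables. *J Am Stat Assoc.* (1963) 58:13–30.
20. Vershynin R. *High-Dimensional Probability.* Cambridge University Press (2018).
21. Laurent B, Massart P. Adaptive estimation of a quadratic functional by model selection. *Ann Stat.* (2000) 28:1302–38.
22. Efron B, Stein C. The jackknife estimate of variance. *Ann Stat.* (1981) 9:586–96.
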